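# How many mini-batches does an adaptive fast gradient method need when the noise level is unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth convex stochastic optimization in high-dimensional Euclidean space with light-tailed gradient noise of unknown level. For methods whose number of samples is optimal up to logarithms, we find, up to logarithms, the number of sequential mini-batches needed to reach accuracy $\epsilon$. No stopping rule is required. On a ball, with an unknown smoothness constant and only sampled function values, this number is of order $\epsilon^{-2/3}$. Sufficiently accurate function values, available also outside the ball, reduce it to the accelerated order $\epsilon^{-1/2}$. On the whole space, with a known smoothness constant, an unknown distance to the solution and values given with a small positive error, it is of order $\epsilon^{-1}$. Under bounded variance and at constant confidence, the three orders are $\epsilon^{-1}$, $\epsilon^{-1/2}$ and $\epsilon^{-2}$.

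**Keywords:** fast gradient method, stochastic optimization, adaptive optimization, mini-batch, lower bounds.

**UDC** 519.85

## 1. Introduction

Mini-batching lets a stochastic method make as few sequential steps as a deterministic one [2–4]. Let $L$ be the smoothness constant, $\sigma$ the noise level and $R$ a bound on the distance to a solution. Put
$$N=1+\sqrt{LR^2/\epsilon},\qquad s=\sigma R/\epsilon .$$
When these parameters are known, $O(N)$ mini-batches of total size $O(N+s^2)$ suffice. Tyurin [1] states such bounds, up to logarithms, for a method that selects its steps by backtracking. That method uses $\sigma$, nearly exact function values and a bounded feasible set, and [1] suggests that the last two requirements can be relaxed. We ask how much adaptivity is possible if $\sigma$ is also withheld.

We show that $\sigma$ can be dropped at a logarithmic price if the other two requirements are kept, and only at a polynomial price otherwise. Allow a method $\tilde O(\rho(N+s^2))$ samples, where $\rho\ge1$. The table gives the optimal number of rounds in high Euclidean dimension, up to logarithms. Rounds are counted until the output is an $\epsilon$-solution, and the oracle may be queried anywhere in $\mathbb R^n$.

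| Setting | Set | Unknown | Function values | Light tails | Bounded variance |
|---|---|---|---|---|---|
| I | ball | $L,\sigma$ | sampled or none | $N+(s/\rho)^{2/3}$ | $N+s/\sqrt\rho$ |
| II | ball | $L,\sigma$ | error $\delta\le\epsilon/(1024N)$ | $N$ | $N$ |
| III | $\mathbb R^n$ | $R,\sigma$ | error $0<\delta\le\epsilon/2$ | $N+s/\rho$ | $N+s^2/\rho$ |

Row III assumes $LR^2\ge61^2\epsilon$, and the last column is for confidence $2/3$. The lower bounds hold for all randomized methods. The additional term in row I is needed even on affine objectives.

The closest upper bounds are the following. Gasnikov and Nesterov [5] obtain the deterministic number of rounds with known $\sigma$ and exact values. They also observe that an acceptance test containing the stochastic gradient, as in [1], can bias the accepted batch. We do not rely on the theorem of [1], and in setting II we use the reflected test of [5]. Universal methods [6, 7] adapt to $L$ and $\sigma$ on a bounded set with the optimal number of samples, but do not choose a batch size. Ji and Lan [8] adapt both steps and batches. Their bounds involve the smoothness of the sampled functions, and local variances are either given or estimated. In our examples the observed samples carry no trace of the variance.

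The closest lower bounds are those of Carmon and Hinder [9], Attia and Koren [10], and Khaled and Jin [11]. They concern the number of samples, which has no price of adaptivity in setting I. From them we take the idea of hiding a parameter in a rare event. We combine it with Nemirovski's construction for parallel methods [12], smoothed in the spirit of [13, 14]. The noise imitates a difficult noise-free problem, on which the method cannot afford large batches. The matching method in setting I raises its smoothness estimate only when many independent batches all call for it.

## 2. Lower bounds and matching variants of the method of similar triangles for an unknown noise level

Consider the problem
$$F(x)=f(x)+h(x)\to\min_{x\in Q}.$$
The norm is Euclidean, and $\mathbb B_r$ is the ball of radius $r$ centered at the origin. We assume that

1. $Q\subseteq\mathbb R^n$ is closed and convex, and $0\in Q$;
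2. $h$ is a known continuous convex function on $Q$;
3. $f$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient;
4. $F$ has a minimizer $x_*\in Q\cap\mathbb B_R$.

**Definition 1.** A call at $x\in\mathbb R^n$ returns a vector $g(x;\xi)$, with a fresh independent $\xi$, such that
$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad \mathbb E\exp\big(\|g(x;\xi)-\nabla f(x)\|^2/\sigma^2\big)\le e. \tag{1}$$
We say that the error has *tail constant* $\sigma$. The case $\sigma=0$ means exact gradients. The call also returns one of two kinds of value.

- A *sampled value* is an unbiased estimate $f(x;\xi)$ with $\nabla_xf(x;\xi)=g(x;\xi)$, whose error has tail constant $\sigma\|x\|$.
- A *$\delta$-value* is a nonrandom number $f_\delta(x)$ with $f_\delta(x)\le f(x)\le f_\delta(x)+\delta$.

With $\delta$-values this is a stochastic $(\delta,L)$-oracle in the sense of [1].

In settings I and II, $Q\subseteq\mathbb B_R$, and the method knows $R$ but not $L$ or $\sigma$. In setting III, $Q$ is arbitrary, and the method knows $L$ but not $R$ or $\sigma$. Setting I has sampled values, and the other two have $\delta$-values. The accuracy $\epsilon$ is always known. Rescaling $x$ or $F$, together with the parameters, does not change $N$ or $s$.

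**Definition 2.** In round $t$ a method makes finitely many calls, chosen from the earlier answers and its own randomness. It then outputs $\hat x_t\in Q$. The initial output is $\hat x_0$. Let $\tau$ be the first $t$ with $F(\hat x_t)-F(x_*)\le\epsilon$. Let $M$ be the number of calls in the first $\tau$ rounds, with $M=\infty$ if $\tau=\infty$. The method is *$\rho$-economical* in a given setting if
$$\mathbb P(M\le\rho N)\ge2/3$$
on every problem of that setting with $\sigma=0$.

Every method that needs at most $\rho(N+s^2)$ calls with probability $2/3$ is $\rho$-economical. The lower bounds use nothing else about the method.

### The hard functions

For $\mu>0$ define the smoothed maximum
$$S_\mu(t)=\max\Big\{\langle p,t\rangle-\tfrac\mu2\|p\|^2:\ p\ge0,\ \textstyle\sum_ip_i=1\Big\}.$$
It is convex, nondecreasing in each entry, and lies between $\max_it_i-\mu/2$ and $\max_it_i$. Its gradient is the maximizer $p$ and is $1/\mu$-Lipschitz. The maximizer has the form $p_i=(t_i-\nu)_+/\mu$ with $\nu\ge\max_it_i-\mu$. Hence an entry that is at least $\mu$ below the largest one has zero weight and can be deleted.

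Fix an integer $K\ge1$ and an orthonormal frame $v_1,\dots,v_K,w$. Put $a=4\sqrt K$ and $\gamma=1/(5K)$, and take $G\ge a$ and $0\le\theta\le G$. Let $H(t)=t^2/2$ on $[0,1]$ and $H(t)=t-1/2$ for $t\ge1$. Define
$$c_j(x)=S_\gamma\big((a\langle v_i,x\rangle-3\gamma i)_{i\le j}\big),\qquad \omega(x)=4G\,H\big((\|x\|-1)_+\big)-12,$$
$$\varphi_\theta(x)=S_1\big(c_K(x)-\theta\langle w,x\rangle,\ \omega(x)\big).$$

**Lemma 1.**

(a) The function $\varphi_\theta$ is convex and $4G$-Lipschitz. Its gradient is $(80K^2+21G^2)$-Lipschitz.

(b) If $\|x\|\ge5$, then $\varphi_\theta(x)=\omega(x)-1/2>0$ and $\nabla\varphi_\theta(x)=\nabla\omega(x)$. The same holds with any $c_j$ in place of $c_K$.

(c) We have $\min_{\mathbb B_1}\varphi_0\le-4$, and $\varphi_0$ has a global minimizer in $\mathbb B_5$. If $a|\langle v_K,x\rangle|\le\gamma$, then $\varphi_0(x)\ge-3/2$.

(d) We have $\varphi_0\ge-19/2$ everywhere. If $\theta\ge13$, then $13w/\theta$ minimizes $\varphi_\theta$, with value $-25/2$.

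(e) For all $x$,
$$|\varphi_\theta(x)-\varphi_0(x)|\le\theta|\langle w,x\rangle|,\qquad \|\nabla\varphi_\theta(x)-\nabla\varphi_0(x)\|\le\theta\big(1+5G|\langle w,x\rangle|\big).$$

*Proof.* (a) The first argument of $S_1$ is convex and $2G$-Lipschitz, with smoothness constant $a^2/\gamma=80K^2$. The function $H((\|x\|-1)_+)$ is the Moreau envelope of the distance to $\mathbb B_1$. Hence $\omega$ is convex, $4G$-Lipschitz and $4G$-smooth. The Jacobian of the pair of arguments has norm at most $\sqrt{20}\,G$. By the chain rule, the smoothness constant of $\varphi_\theta$ is at most $\max\{80K^2,4G\}+20G^2$. Convexity and the Lipschitz bound follow from the properties of $S_1$.

(b) Let $r=\|x\|\ge5$. The first argument is at most $2Gr$, while $\omega(x)=4Gr-6G-12$. The difference is at least $4G-12\ge1$, so the first argument can be deleted.

(c) At the unit vector $-K^{-1/2}\sum_iv_i$, both arguments are at most $-4$. By (b), a global minimizer lies in $\mathbb B_5$. If $a|\langle v_K,x\rangle|\le\gamma$, then $c_K(x)\ge-\gamma-3\gamma K-\gamma/2\ge-1$.

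(d) Since $\max_i\langle v_i,x\rangle\ge-\|x\|/\sqrt K$, we have $c_K(x)\ge-4\|x\|-1\ge-9$ on $\mathbb B_2$. Outside $\mathbb B_2$ we have $\omega\ge2G-12\ge-4$. This proves the first claim. Next, $\varphi_\theta\ge\omega-1/2\ge-25/2$. At $13w/\theta$ the first argument is at most $-13$ and the second equals $-12$, so equality holds.

(e) Passing from $\varphi_0$ to $\varphi_\theta$ changes the first argument by $\theta|\langle w,x\rangle|$. The value of $S_1$ and its vector of weights change by at most this amount. Apply the chain rule and the bound on the Jacobian. ∎

For $\eta>0$, call a point $x$ *uninformed* if
$$\|x\|\ge5,\qquad\text{or}\qquad a|\langle v_K,x\rangle|\le\gamma\ \text{ and }\ |\langle w,x\rangle|\le\eta .$$
The *reference problem* has $f=\varphi_0$, $h=0$, $\epsilon=1$, and $Q=\mathbb B_1$ or $Q=\mathbb R^n$. Its oracle returns the exact gradient and the value minus a fixed constant. By Lemma 1(b, c), no uninformed point solves it.

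**Lemma 2.** Choose the frame uniformly at random and run any method on the reference problem. Cut the run after round $K-1$, or earlier if the next round would bring the number of calls above $M_0$. If $n$ is large enough in terms of $K$, $M_0$ and $\eta$, then with probability at least $0.99$ all queries and outputs of the cut run are uninformed.

*Proof.* Consider an auxiliary run, cut by the same rule, in which round $t$ is answered with $c_t$ in place of $c_K$. Its queries in round $t$ and its output $\hat x_{t-1}$ depend only on $v_1,\dots,v_{t-1}$ and the randomness of the method. Given these, each of $v_t,\dots,v_K,w$ is uniform on the unit sphere of a subspace of dimension at least $n-K$.

By concentration on the sphere, all such points in $\mathbb B_5$, for all $t\le K$, satisfy
$$a|\langle v_i,x\rangle|\le\gamma\quad(i\ge t),\qquad|\langle w,x\rangle|\le\eta,$$
except with probability at most
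$$2K(K+1)(M_0+1)\exp\big(-(n-K)\min\{\gamma/a,\eta\}^2/50\big).$$
This is at most $0.01$ for large $n$.

At such a point, every entry of $c_K$ with index $i>t$ is at least $\gamma$ below entry $t$. Thus $c_t$ and $c_K$ have the same value and gradient there. Outside $\mathbb B_5$ the answers agree by Lemma 1(b). By induction on $t$, the auxiliary run coincides with the true one. ∎

**Lemma 3.** Suppose that the reference problem has $N\le N_0$ and that the method is $\rho$-economical. Put $p=1/(10\rho N_0)$. For each frame, let a second problem be given, with the same data known to the method. Suppose that at uninformed points its oracle gives the reference answer whenever $\xi=0$, where $\xi\sim\mathrm{Bernoulli}(p)$. Then, for large $n$, there is a frame for which the outputs $\hat x_0,\dots,\hat x_{K-1}$ on the second problem are all uninformed with probability greater than $1/2$.

*Proof.* Take a random frame and $M_0=\rho N_0$. On the reference problem, the event of Lemma 2 and the event $M\le M_0$ occur together with probability at least $2/3-0.01$. In that case the first $K-1$ rounds use at most $M_0$ calls. Indeed, otherwise the first solution would be an output of the cut run, and hence uninformed.

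Run the method on the second problem with the same frame and internal randomness. Independently of these, the first $\lfloor M_0\rfloor$ variables $\xi$ all vanish with probability at least $0.9$. The two runs then coincide for $K-1$ rounds. Since $0.9\,(2/3-0.01)>1/2$, a suitable frame exists. ∎

In the next two theorems the dimension is sufficiently large in terms of the other parameters, and $h=0$.

**Theorem 1.** Let $Q=\mathbb B_R$, and let a method be $\rho$-economical in setting I. For every $\sigma>0$ there are an affine function $f$ and an oracle with sampled values and $\|g(x;\xi)-\nabla f(x)\|\le\sigma$, such that with probability greater than $1/2$
$$\tau\ge\Big\lfloor\Big(\frac{s}{4000\rho}\Big)^{2/3}\Big\rfloor .$$

*Proof.* Rescale to $R=\epsilon=1$, so that $\sigma=s$. Let $K$ be the claimed bound, which we may assume positive. Take $G=a$ and $\eta=1/4$. By Lemma 1(a), $\varphi_0$ has smoothness constant at most $(21K)^2$. So we may take $N_0=22K$, and $1/p=220\rho K$.

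Define the second problem by
$$f(x)=\varphi_0(0)-2\langle w,x\rangle,\qquad f(x;\xi)=\varphi_0(x)+\frac\xi p\big(f(x)-\varphi_0(x)\big).$$
This estimate is unbiased and equals $\varphi_0$ when $\xi=0$. Its error $(\xi/p-1)(f-\varphi_0)$ vanishes at the origin and has Lipschitz constant at most
$$\frac{16\sqrt K+2}{p}\le3960\rho K^{3/2}\le\sigma .$$
Hence the oracle is admissible. Every uninformed point of $\mathbb B_1$ has error at least $3/2$ for $f$. Apply Lemma 3. ∎

**Theorem 2.** Let $Q=\mathbb R^n$ and $0<\delta\le\epsilon$, and let a method be $\rho$-economical in setting III. For every $\sigma>0$ and every $R$ with $LR^2\ge61^2\epsilon$, there is a problem with parameters $L,\sigma,R$ and $\delta$-values, such that with probability greater than $1/2$
$$\tau\ge\Big\lfloor\frac{s}{4\cdot10^5\rho}\Big\rfloor .$$

*Proof.* Let $K\ge1$ be the claimed bound. Rescale to $\epsilon=1$ and $L=(61K)^2$, so that $R\ge1/K$. Take $G=13K$ and $\eta=\min\{1/(5G),\delta/(2G)\}$. Every $\varphi_\theta$ is $L$-smooth by Lemma 1(a). Let the reference oracle return the values $\varphi_0-\delta/2$. Since $\varphi_0$ has a minimizer in $\mathbb B_5$, we may take $N_0=306K$, and $1/p=3060\rho K$.

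If $R\ge5$, apply Lemma 3 with the second problem equal to the reference problem.

Otherwise put $\theta=13/\min\{R,1\}$, so that $13\le\theta\le\min\{G,65/R\}$. Take $f=\varphi_\theta$. By Lemma 1(d), it has a minimizer in $\mathbb B_R$. At points where
$$|\varphi_\theta(x)-\varphi_0(x)|\le\delta/2,\qquad\|\nabla\varphi_\theta(x)-\nabla\varphi_0(x)\|\le2\theta, \tag{2}$$
let the oracle return
$$f_\delta(x)=\varphi_0(x)-\frac\delta2,\qquad g(x;\xi)=\nabla\varphi_0(x)+\frac\xi p\big(\nabla\varphi_\theta(x)-\nabla\varphi_0(x)\big).$$
Elsewhere let it return the exact value and gradient. These are valid $\delta$-values. The gradient estimate is unbiased, and its error is at most
$$2\theta/p\le397800\,\rho K/R\le\sigma .$$

By Lemma 1(b, e), every uninformed point satisfies (2). By Lemma 1(d), its error for $f$ is at least $3-\delta/2>1$. Apply Lemma 3. ∎

**Remark 1.** Both proofs use economy only for a problem with $N\le s$. Thus $\rho$ may be replaced by $\rho\cdot\mathrm{polylog}(N)$ at the cost of logarithmic factors. Also, Lemma 3 with $G=a$ and the second problem equal to the reference problem gives the classical bound $\tau\ge\lfloor(N-1)/105\rfloor$ in all three settings of the table.

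### The basic recursion

We turn to upper bounds. Let $X\subseteq\mathbb B_1$ be a closed convex subset of the feasible set with $0\in X$. For $k=1,\dots,K$ put
$$\alpha_k=\frac{4k}{K(K+1)},\qquad A_k=\sum_{i\le k}\alpha_i,\qquad\Lambda=\frac{K^2}{64},\qquad\Delta=\frac{\sqrt K}{32},$$
and let $A_0=0$. Then
$$A_K=2,\qquad\alpha_k\le4/K,\qquad\sum_k\alpha_k^2\le8/K,\qquad\alpha_k^2/A_k\le8/K^2 .$$
Starting from $x_0=u_0=0$, and given an estimate $g_k$ of $\nabla f(y_k)$, the method of similar triangles [1, 2, 5] computes
$$\begin{aligned}y_k&=(A_{k-1}x_{k-1}+\alpha_ku_{k-1})/A_k,\\ u_k&=\arg\min_{u\in X}\big\{\alpha_k(\langle g_k,u\rangle+h(u))+\tfrac12\|u-u_{k-1}\|^2\big\},\\ x_k&=(A_{k-1}x_{k-1}+\alpha_ku_k)/A_k.\end{aligned}\tag{3}$$
Write $d_k=\|x_k-y_k\|$ and $D_k=f(x_k)-f(y_k)-\langle\nabla f(y_k),x_k-y_k\rangle$. Call step $k$ *regular* if
$$D_k\le\Lambda d_k^2+4\Delta d_k+\frac1{16K}.$$

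**Lemma 4.** Let $z\in X$ and $g_k=\nabla f(y_k)+\zeta_k+b_k$. Suppose that all steps are regular, that $\sum_k\alpha_k\|b_k\|\le1/4$, and that
$$\sum_k\alpha_k^2\|\zeta_k\|^2\le\frac14,\qquad\sum_k\alpha_k\langle\zeta_k,z-u_{k-1}\rangle\le\frac14. \tag{4}$$
Then $F(x_K)-F(z)\le1$.

*Proof.* The function $l_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+h(x)$ is convex and does not exceed $F$. Therefore
$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+\alpha_kl_k(u_k)+A_kD_k .$$
Put $\nu_k=\|u_k-u_{k-1}\|$. Strong convexity of the problem defining $u_k$ gives
$$\alpha_kl_k(u_k)\le\alpha_kF(z)+\alpha_k\langle\zeta_k+b_k,z-u_k\rangle+\tfrac12\|z-u_{k-1}\|^2-\tfrac12\|z-u_k\|^2-\tfrac12\nu_k^2 .$$
Since $d_k=\alpha_k\nu_k/A_k$, regularity gives
$$A_kD_k\le\frac{\nu_k^2}8+4\Delta\alpha_k\nu_k+\frac1{8K}\le\frac{\nu_k^2}4+\frac K{32}\alpha_k^2+\frac1{8K}.$$
Finally,
$$\alpha_k\langle\zeta_k+b_k,z-u_k\rangle\le\alpha_k\langle\zeta_k,z-u_{k-1}\rangle+\alpha_k^2\|\zeta_k\|^2+\frac{\nu_k^2}4+2\alpha_k\|b_k\|.$$
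Add these four inequalities and sum over $k$. The terms $\nu_k^2$ cancel, and
$$2\big(F(x_K)-F(z)\big)\le\tfrac12+\tfrac14+\tfrac18+\tfrac14+\tfrac14+\tfrac12<2 .\qquad∎$$

From now on $\rho$ is a positive integer, $\beta\in(0,1)$, and $K\le B$ are powers of two. Put
$$\lambda=\lceil6\ln(3\rho B/\beta)\rceil,\qquad\ell=\ln\big(3\rho(N+s)/\beta\big).$$
Our methods make at most one run of (3) for each pair $(K,B)$. In each run we exclude events of total conditional probability at most $9\rho B\lambda e^{-\lambda}$. Since $\lambda e^{-\lambda}\le e^{-\lambda/2}$, this is at most $\beta/(3B^2)$. All excluded events together have probability at most
$$\frac\beta3\sum_{j\ge0}(j+1)4^{-j}<\beta. \tag{5}$$

**Lemma 5.** A mean of $m\ge\lambda B/K$ independent centered vectors with tail constant $\sqrt B/256$ has norm at most $\Delta/2$, except with probability $e^{-\lambda}$. If every $\zeta_k$ is such a mean conditionally on the past, then (4) holds for a fixed $z\in X$, except with probability $(K+1)e^{-\lambda}$.

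*Proof.* We use the Euclidean case of [15, Theorem 2.1]. For martingale differences $\gamma_i$ with nonrandom conditional tail constants $\sigma_i$, it states that
$$\mathbb P\Big(\big\|\textstyle\sum_i\gamma_i\big\|\ge\sqrt2(1+\Omega)\big(\sum_i\sigma_i^2\big)^{1/2}\Big)\le e^{-\Omega^2/3}.$$
Thus the norm is at most $4(\lambda\sum_i\sigma_i^2)^{1/2}$, except with probability $e^{-\lambda}$.

For one mean this bound is at most $\sqrt K/64=\Delta/2$. Applied to all $K$ means, it gives the first inequality in (4). For the second inequality, apply the bound to the $Km$ individual scalar terms. Since $\|z-u_{k-1}\|\le2$, their sum is at most
$$4\cdot\frac{2\sqrt B}{256}\Big(\frac{8\lambda}{Km}\Big)^{1/2}<\frac14 .\qquad∎$$

If a run is interrupted, we set its remaining $\zeta_k$ to zero.

Let $\psi(q)=q\sqrt{\ln(e/q)}$ and $\psi(0)=0$. This function is increasing and concave on $[0,1]$. If $W$ has tail constant $\sigma$ and an event $E$ has probability $q$, then
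$$\mathbb E\big[\|W\|\mathbf 1_E\big]\le\sigma\psi(q). \tag{6}$$
This follows from Jensen's inequality and the bound $\mathbb E[\exp(\|W\|^2/\sigma^2)\mid E]\le e/q$.

### Bounded sets

Rescale to $R=\epsilon=1$ and take $X=Q$.

> **Method 1. Similar triangles with unanimous confirmation**
>
> **Given:** $\rho,\beta$. Start with $K=B=1$ and output $0$.
>
> **Run.** Put $m=\lambda B/K$. For $k=1,\dots,K$:
>
> 1. Make step (3), with $g_k$ the mean of $m$ samples at $y_k$.
> 2. Using new means $\bar g(x_k)$ and $\bar g(y_k)$ of $m$ samples each, compute
> $$Z=\langle\bar g(x_k)-\bar g(y_k),x_k-y_k\rangle .$$
> If $Z\le\Lambda d_k^2+3\Delta d_k$, the test is passed; go to the next $k$.
> 3. Otherwise compute, in one round, $2\rho K\lambda$ new independent copies of $Z$. If **all** of them exceed $\Lambda d_k^2+\Delta d_k$, set $K:=2K$ and then $B:=\max\{B,K\}$. If not, set $B:=2B$. In both cases start a new run.
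>
> If all $K$ tests are passed, make $x_K$ the output, set $B:=2B$, and start a new run.

In setting II we replace the test by
$$f_\delta(x_k)+f_\delta(2y_k-x_k)-2f_\delta(y_k)\le\Lambda d_k^2+\frac1{32K}. \tag{7}$$
A failure of (7) is treated as a unanimous confirmation, without further calls.

**Theorem 3.** Let $Q\subseteq\mathbb B_R$. With probability at least $1-\beta$, all outputs of Method 1 are $\epsilon$-solutions after
$$O\big(N\ell+(s/\rho)^{2/3}\ell^{4/3}\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\rho(N+s^2)\ell^3\big)\ \text{calls}.$$
No function values are used. With test (7) and $\delta\le\epsilon/(1024N)$, the same statement holds with $O(N\ell)$ rounds.

*Proof.* After rescaling, $\sigma=s$ and $N=1+\sqrt L$. Put
$$T_k=\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle,\qquad B_0=(256s)^2.$$
Then $D_k\le T_k\le Ld_k^2$.

*Runs with $B\ge B_0$.* A run contains at most $3K+4\rho K\lambda$ means. By Lemma 5, we exclude the events that one of them has error above $\Delta/2$, or that (4) fails for $z=x_*$. Every copy of $Z$ is then within $\Delta d_k$ of $T_k$.

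A passed test therefore implies that the step is regular. A failed test implies $T_k>\Lambda d_k^2+2\Delta d_k$, so the confirmation is unanimous. By Lemma 4 with $b_k=0$, each such run either doubles $K$ or outputs a solution.

*Growth of $K$.* Consider any run with $K\ge8\sqrt L$, so that $T_k\le\Lambda d_k^2$. Suppose a test fails; then $d_k>0$. Condition on the history up to that failure. For a new copy of $Z$, put
$$W=(Z-T_k)/d_k,\qquad q=\mathbb P(W\le\Delta).$$
The variable $W$ is centered. It has tail constant $2s$ by convexity, because $W/2$ is an average of $2m$ variables with tail constant $s$.

Unanimity requires $W>\Delta$ for every copy. If $q\ge1/(2\rho K)$, this has probability at most $e^{-\lambda}$, and we exclude it. If $q<1/(2\rho K)$, then (6) gives
$$\frac\Delta2\le\mathbb E[W\mathbf 1_{W>\Delta}]=-\mathbb E[W\mathbf 1_{W\le\Delta}]\le2s\,\psi\Big(\frac1{2\rho K}\Big),$$
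that is,
$$\rho K^{3/2}\le64s\sqrt{\ln(2e\rho K)}. \tag{8}$$
Since $\ln(2e\rho K)\le2\rho K$, inequality (8) implies $\rho K=O(s^2)$. Substituting this into the logarithm gives $K=O((s/\rho)^{2/3}\ell^{1/3})$. Hence $K$ never exceeds a number $\bar K$ satisfying
$$\bar K=O\big(N+(s/\rho)^{2/3}\ell^{1/3}\big),\qquad\bar K=O(N+s^2).$$

*Total cost.* The events excluded in one run have probability at most $(3K+4\rho K\lambda+2)e^{-\lambda}$, so (5) applies. Up to the first completed run with $B\ge B_0$, we have
$$B\le\max\{2B_0,\bar K\}=O(N+s^2).$$
Every run doubles $K$ or $B$, so this completed run occurs among the first $O(\ell)$ runs. Each of them takes at most $2\bar K+1$ rounds and $O(\rho\lambda^2B)$ calls, with $\lambda=O(\ell)$. All later outputs also come from runs with $B\ge B_0$, so they are solutions.

*Test (7).* The exact second difference $f(x_k)+f(2y_k-x_k)-2f(y_k)$ lies between $D_k$ and $Ld_k^2$. As long as $K\le16N$, the left side of (7) differs from it by at most $2\delta\le1/(32K)$. So a passed test implies regularity, and a failed test implies $K<8\sqrt L$. By induction, $K\le16N$ throughout. The same count applies with $\bar K=16N$. ∎

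### Arbitrary sets

The next method is written for $\epsilon=1$.

> **Method 2. Similar triangles with a growing radius**
>
> **Given:** $L,\rho,\beta$. The initial output is $0$.
>
> For $B=1,2,4,\dots$, and within each such stage for $K=1,2,4,\dots,B$:
>
> 1. Put $r=K/(8\sqrt L)$ and $m=2\rho\lambda B/K$. Run (3) for the function $F(r\,\cdot)$ on $X=r^{-1}Q\cap\mathbb B_1$.
> 2. At each step draw $m+1$ samples of the rescaled gradient. If one of the last $m$ is farther than $\sqrt B/512$ from the first, abandon the stage. Otherwise let $g_k$ be the mean of the last $m$.
> 3. After a completed run, query $f_\delta(rx_K)$. Among the results of all completed runs, output the one with the smallest $f_\delta+h$.

**Theorem 4.** In setting III, let $LR^2\ge\epsilon$ and $0\le\delta\le\epsilon/2$. Apply Method 2 with target accuracy $\epsilon/2$. With probability at least $1-\beta$, all its outputs are $\epsilon$-solutions after
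$$O\big(N\ell+(s/\rho)\sqrt\ell\,\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\rho(N+s^2)\ell^3\big)\ \text{calls}.$$

*Proof.* Normalize the target accuracy to $1$. Halving $\epsilon$ changes $N$ and $s$ only by constant factors. Selection by $\delta$-values loses at most $\delta$, so it suffices to obtain one result with error at most $1$.

The rescaled function has smoothness constant $Lr^2=\Lambda$, so every step is regular. Let $K_*$ be the smallest power of two for which $r\ge R$. Then $K_*\le16N$. For $K\le K_*$ we have $r\le2R$, so the rescaled noise has tail constant $2s$.

*Completed runs with $K=K_*$.* Given the past and the first sample of step $k$, let $p_k$ be the probability that a new sample violates the distance check. Consider an auxiliary run in which the last $m$ samples of each step are drawn conditionally on passing the check. If $p_k=1$, take them equal to the first sample. With respect to this auxiliary law, the true law restricted to completed runs has density
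$$\prod_k(1-p_k)^m\le\exp\Big(-m\sum_kp_k\Big)\le1.$$
In particular, completion together with $m\sum_kp_k>\lambda$ has probability at most $e^{-\lambda}$.

In the auxiliary run, write the conditional mean of $g_k$ as the true gradient plus $b_k$, and let $\zeta_k$ be the deviation from this mean. Each sample lies within $\sqrt B/256$ of its conditional mean. By Lemma 5, (4) holds for $z=x_*/r$, except with probability $(K+1)e^{-\lambda}$.

If $m\sum_kp_k\le\lambda$, then $\sum_kp_k\le K/(2\rho B)\le1/2$. Unbiasedness of the original oracle and (6) give
$$\|b_k\|\le\frac{2s\psi(p_k)}{1-p_k}\le4s\psi(p_k).$$
By concavity of $\psi$,
$$\sum_k\alpha_k\|b_k\|\le16s\,\psi\Big(\frac1{2\rho B}\Big)=\frac{8s\sqrt{\ln(2e\rho B)}}{\rho B}.$$
This is at most $1/4$ for all $B\ge B_1$, where $B_1=O(1+s\sqrt\ell/\rho)$. For such $B$, Lemma 4 shows that the run completes with error above $1$ with probability at most $(K+2)e^{-\lambda}$.

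*Completion.* A run draws at most $3\rho\lambda B$ gradient samples. For $K\le K_*$, each has error at most $2s\sqrt{1+\lambda}$, except with probability $e^{-\lambda}$. We exclude these events and those of the previous paragraph, so (5) applies.

There is a power of two $\bar B=O((N+s^2)\ell)$ such that $\bar B\ge\max\{K_*,B_1\}$ and, in stage $\bar B$,
$$4s\sqrt{1+\lambda}\le\sqrt{\bar B}/512 .$$
This stage completes all its runs with $K\le K_*$.

*Total cost.* Stage $B$ takes at most $4B$ rounds. So the stages with $B<\max\{K_*,B_1\}$ take $O(N+B_1)$ rounds in total. Within $O(K_*)$ rounds, each later stage is either abandoned or produces the required result. There are $O(\ell)$ stages up to $\bar B$. Stage $B$ makes $O(\rho\lambda B\ln(2B))$ calls, and summing over $B\le\bar B$ completes the proof. ∎

**Corollary 1 (bounded variance).** Replace the tail conditions in Definition 1 by second-moment bounds, so that $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. Then the lower bounds on $\tau$ in Theorems 1 and 2 become
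$$\Big\lfloor\frac{s}{300\sqrt\rho}\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{s^2}{6\cdot10^7\rho}\Big\rfloor .$$
Under the other assumptions of Theorems 3 and 4, there are methods that succeed with probability $2/3$ using $\tilde O(\rho(N+s^2))$ calls. They take $\tilde O(N+s/\sqrt\rho)$, $\tilde O(N)$ and $O(N+s^2/\rho)$ rounds in settings I, II and III respectively.

*Proof.* We have $\mathbb E(\xi/p-1)^2\le1/p$. Hence the gradient variances in the two constructions are at most $71280\rho K^2$ and $130^2\cdot3060\rho K/R^2$. These do not exceed $\sigma^2$ for the stated values of $K$. The rest of both proofs is unchanged, and Remark 1 applies with $N\le s^2$.

For the upper bounds, take $\beta=1/6$. Suppose the samples have variance at most $s^2$. The first sum in (4) has mean at most $8s^2/(Km)$, and the second has second moment at most $32s^2/(Km)$. So (4) fails with probability at most $544s^2/(Km)$.

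In Method 1 we have $Km=\lambda B$, and there are at most $\lambda$ runs for each $B$. These failure probabilities therefore sum to less than $1/6$ over all $B\ge B_0$. This settles setting II.

In setting I, replace $Z$ in the test by the median of $8\lambda+1$ independent copies. Replace the unanimous confirmation by one new median of this kind, computed with batch size $\rho B$. Keep both thresholds. By the inequalities of Chebyshev and Hoeffding, such a median with batch size $m'$ is within $3sd_k/\sqrt{m'}$ of $T_k$, except with probability $e^{-\lambda}$. By (5), this holds for all medians, except with probability $1/6$.

For $B\ge B_0$ both errors are at most $\Delta d_k$, as the proof of Theorem 3 requires. Doubling a value $K\ge8\sqrt L$ now requires $\Delta\le3s/\sqrt{\rho B}$. Since $B\ge K$, this gives $K\le96s/\sqrt\rho$. Use this bound in place of (8).

In setting III, omit the distance check from Method 2. The run $(K_*,B)$ has noise variance at most $4s^2$, so it fails with probability at most $1088s^2/(\rho B)$. Thus a stage $B=O(N+s^2/\rho)$ suffices, and it ends after $O(B)$ rounds and $\tilde O(\rho B)$ calls in total. ∎

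**Remark 2.** Methods 1 and 2 do not detect the moment of success, while the lower bounds also apply to methods that stop. In Theorem 1 the rare sampled function is not convex. Theorem 2 needs $\delta>0$, although $\delta$ affects only the required dimension. We make no claim about convex sampled functions in setting I, or about a lower bound for $\delta=0$ in setting III.

## 3. Conclusion

In high Euclidean dimension, the accurate function values and the bounded set assumed in [1] determine what an unknown noise level costs. With both, and with values available at reflected points, the accelerated number of rounds survives up to logarithms. With sampled values, light-tailed noise can imitate curvature, and the optimal order for nearly sample-optimal methods becomes $\epsilon^{-2/3}$. On the whole space, noise can hide a nearby solution from $\delta$-values, and the order becomes $\epsilon^{-1}$. The exact logarithmic factors and the case of low dimension remain open.
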